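\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bk}{\mathbf k}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\supp}{supp}

\title{The Exact Channel Count for Universal Metaplectic\\ Neural Operators with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many channels a metaplectic neural operator with one hidden layer needs in order to be universal on a bounded Lipschitz domain in $\R^d$. For continuous operators from $H^s$ to $H^r$, with integers $s>d/2$ and $r\ge0$, the least number of complex channels is exactly $\max\{1,r\}$ when $r\le d/2$. No finite number suffices when $r>d/2$, or for operators from $C^s$ to $C^r$. The minimum does not depend on the numbers of input and output components, and it is attained by a hidden layer with one scalar symbol atom and no trainable parameters. The lower bounds allow arbitrary bounded symbols, any number of free transforms and a lifting of any width. They combine the Borsuk--Ulam theorem with the Lov\'asz local lemma. The upper bound rests on an additive code that stores arbitrarily many real numbers in $2r$ functions and can be decoded pointwise with small $H^r$ error.
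\end{abstract}

\section{Introduction}

A neural operator moves information across its domain through finitely many channels. If it has a single nonlocal layer, then the output at a point $x$ depends on the input only through the values of these channels at $x$. Universality theorems for such architectures let the number of channels grow as the tolerance decreases. This paper determines when that growth is necessary, and how many channels are needed when it is not.

Let $\Omega\subset\R^d$ be a nonempty bounded Lipschitz domain. Let
$S=\bigl(\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\bigr)$ be a free symplectic matrix, so that $B$ is invertible, and let $\widehat S$ be its metaplectic transform. A bounded matrix-valued symbol $P$ defines the nonlocal branch
$$
\mathcal K_{S,P}v=\bigl(\widehat S^{-1}(P\,\widehat S\mathsf Ev)\bigr)\big|_\Omega,
$$
where $\mathsf E$ is extension by zero. A metaplectic neural operator with one hidden layer has the form
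$$
\mathcal N=\mathcal Q\circ\mathcal L\circ\mathcal R,
\qquad
\mathcal L(v)=\sigma\Bigl(Wv+b+\sum_j\mathcal K_{S_j,P_j}v\Bigr).
$$
The lifting $\mathcal R$ and the projection $\mathcal Q$ are pointwise neural networks with positional inputs. We say that $\mathcal N$ has $q$ channels if $\mathcal L$ takes values in $\C^q=\R^{2q}$.

Abdeljawad and Rezoug~\cite{AR} proved that these operators approximate all continuous maps $C^s\to C^r$ and $H^s\to H^r$, uniformly on compact sets that are bounded in $L^\infty$. Their approximants have one branch, whose symbol is a multiple of a prescribed averaging atom. Of the dimensions of their hidden layer, only $q$ depends on the target and the accuracy. We ask whether $q$ can be prescribed as well.

Let $q_{\min}(X,Y)$ be the least $q$ for which $q$ channels give universal approximation from $X$ to $Y$. Our main result, Theorem~\ref{thm:main}, gives
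\begin{equation}\label{eq:answer}
q_{\min}(H^s,H^r)=
\begin{cases}
\max\{1,r\},& r\le d/2<s,\\
\infty,& r>d/2,
\end{cases}
\qquad\qquad
q_{\min}(C^s,C^r)=\infty .
\end{equation}
In the first case the whole hidden layer can be fixed in advance, for any given free $S$. In dimensions two and three, for example, one complex channel and one fixed scalar multiplier approximate every continuous operator $H^2\to H^1$, however many components the input and output have. In the uniform norm no fixed number of channels is enough. In the cases where $q_{\min}=\infty$, we also find the exact order in $q$ of the best error for an explicit quadratic operator. The averaging atom attains this order, so no other choice of symbols or free transforms improves it.

A dimension count explains the threshold. With $2q$ real channels, topology forces two well-separated inputs to have the same hidden state on a set of codimension at most $2q$, and no projection is accurate for both inputs there. An error of order one can have small $H^r$ norm if it is concentrated near a set of codimension at least $2r$. This suggests the conditions $q\ge r$ and $2r\le d$. The lower bound has to justify this count with no control on the oscillation of the hidden states. The upper bound has to work at the critical value $q=r$, with an encoder that can only add up contributions from different input points.

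The lower bounds hold for every $s$. For $s\le d/2$ and $r\le d/2$ we prove only that $q_{\min}\ge\max\{1,r\}$. As in~\cite{AR}, we do not bound the sizes or weights of the pointwise networks.

\subsection{Related work}

Fourier neural operators~\cite{FNO} were shown to be universal by Kovachki, Lanthaler and Mishra~\cite{KLM}. Lanthaler, Li and Stuart~\cite{LLS} reduced the nonlocal part to one average and studied the trade-off between channels and modes numerically. Their theorem underlies~\cite{AR}. Koren and Lanthaler~\cite{KL} proved universality for convolutional architectures with a full field of view. The number of channels is unbounded in all these results. Yu et al.~\cite{Yu} obtain bounded width for operator networks acting on sampled inputs, at the price of unbounded depth. We know of no earlier determination of the channel count for one nonlocal layer.

The closest lower bounds concern sum-decomposable models. Sternfeld~\cite{Ste} determined the number of terms needed in Kolmogorov's superposition theorem. Wagstaff et al.~\cite{Wag} and Syed, Nambiar and Siegel~\cite{SNS} used the Borsuk--Ulam theorem to show that the latent dimension of Deep Sets must grow with the number of inputs. See also~\cite{DHM} for nonlinear widths. Our lower bound for continuous outputs adapts this argument. For $r\le d/2$ it gives no information, since point values are not controlled by the $H^r$ norm, and \eqref{eq:answer} shows that its conclusion is then false. Lemma~\ref{lem:BU} takes its place. That lemma can be read as a capacity analogue of the volume bounds of Gromov~\cite{Gro} and Guth~\cite{Gut} for families of cycles.

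The upper bound borrows three classical devices. Staircase functions with independent weights come from Kolmogorov's theorem, as presented in~\cite{Kah}. Logarithmic cutoffs come from potential theory~\cite{AH}. The symbol atom is assembled from distant translates, in the manner of Birkhoff's universal function~\cite{Bir}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the setting and proves the auxiliary results: the Borsuk--Ulam lemma, the additive code, and the realization of such codes by one atom. Section~\ref{sec:main} states and proves the main theorem.

\section{Preliminaries and auxiliary results}\label{sec:prelim}

Inputs take values in $\R^{d_a}$ and outputs in $\R^{d_u}$. The orders $s,r$ are nonnegative integers, and $\T^m=\R^m/\Z^m$. We use $\widehat f(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx$ and write $\mathcal M_\varphi$ for the Fourier multiplier with symbol $\varphi$. Also, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $F(v,\cdot)$ denotes the function $x\mapsto F(v(x),x)$.

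\subsection{Activation and superposition estimates}

The activation $\sigma$ is smooth, globally Lipschitz and nonpolynomial, and acts on each real coordinate. Fix an open interval $I_\sigma$ on which $\sigma'\ne0$, and a point $t_*\in I_\sigma$. By~\cite[Theorem~4.1]{Pin}, shallow networks with activation $\sigma$ approximate every smooth function in $C^j$ on compact sets, for every $j$.

We use the following Moser estimates on $\Omega$ and on $\T^m$. If $F$ and $\beta$ are smooth, $t$ is a constant vector, and $\|v\|_\infty,|t|\le M$, then
\begin{align}
\|uv\|_{H^j}&\le C\bigl(\|u\|_\infty\|v\|_{H^j}+\|v\|_\infty\|u\|_{H^j}\bigr),\label{eq:M1}\\
\|F(v,\cdot)\|_{H^j}&\le C_M\|F\|_{C^j(\{|z|\le M\}\times\overline\Omega)}\bigl(1+\|v\|_{H^j}\bigr),\label{eq:M2}\\
\|\beta(v)-\beta(t)\|_{H^j}&\le C_{\beta,M}\|v-t\|_{H^j}.\label{eq:M3}
\end{align}
They follow from the Gagliardo--Nirenberg inequalities~\cite[Chapter~13, \S3]{Tay}, which pass to $\Omega$ by Stein's extension operator. For $s>d/2$, bounded subsets of $H^s(\Omega)$ are uniformly bounded and equicontinuous. By \eqref{eq:M1} and \eqref{eq:M2}, the map $v\mapsto F(v,\cdot)$ is then Lipschitz on bounded subsets of $H^s(\Omega)$. The chain rule gives the same property in $C^r(\overline\Omega)$.

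\subsection{Metaplectic neural operators with one hidden layer}

Put $\gamma_S(x)=e^{\pi ix\cdot B^{-1}Ax}$. The free-transform conjugation formula of~\cite{AR} states that
\begin{equation}\label{eq:conj}
\mathcal K_{S,P}v=\overline{\gamma_S}\,\mathcal M_{P(B\,\cdot)}(\gamma_S\mathsf Ev)\big|_\Omega .
\end{equation}

\begin{definition}
The class $\mathfrak N_q$ consists of all operators
$$
\mathcal N(a)=\Phi^{\rm out}\bigl(\sigma(\mathcal U(a)),p_{\rm out}\bigr),\qquad
\mathcal U(a)=b+\Bigl(W+\sum_{j}\mathcal K_{S_j,P_j}\Bigr)\Phi^{\rm lift}(a,p_{\rm in}).
$$
Here $\Phi^{\rm lift}$ is a network with activated output in some $\C^{q_0}$, and $\Phi^{\rm out}$ is a network with affine output. The functions $p_{\rm in},p_{\rm out},b$ are smooth on $\overline\Omega$, and $W\in\R^{2q\times2q_0}$. The sum is finite, each $S_j$ is free, and $P_j\in L^\infty(\R^d;\C^{q\times q_0})$.

A class of operators is \emph{universal} from $X$ to $Y$ if, for every continuous $\mathcal G:X\to Y$, compact $K\subset X$ and $\varepsilon>0$, it contains an $\mathcal N$ with $\sup_{a\in K}\|\mathcal G(a)-\mathcal N(a)\|_Y<\varepsilon$. A function outside $Y$ has infinite norm.
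\end{definition}

Thus $\mathfrak N_q$ contains every operator of~\cite{AR} with one hidden layer of $q$ channels, whatever its atoms and positional features.

\subsection{A Borsuk--Ulam lemma in Sobolev norms}

We use the Lov\'asz local lemma in its symmetric form~\cite[Corollary~5.1.2]{AS}. If each of finitely many events has probability at most $1/(e(N+1))$ and is mutually independent of all but at most $N$ of the others, then with positive probability none occurs.

\begin{lemma}\label{lem:BU}
Let $1\le m<2r$. There is $c=c(m,r,\Omega)>0$ with the following property. Suppose that $(\vartheta,x)\mapsto u_\vartheta(x)\in\R^m$ is continuous on $\mathbb S^m\times\overline\Omega$ and that $u_{-\vartheta}=-u_\vartheta$. If real functions $w_\vartheta\in H^r(\Omega)$ satisfy $|w_\vartheta|\le|u_\vartheta|$ almost everywhere, then
$$
\sup_\vartheta\|1-w_\vartheta\|_{H^r}\ge c .
$$
\end{lemma}

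\begin{proof}
Call the supremum $\delta$. Constants in this proof depend only on $m,r,\Omega$. Fix a closed ball $V\subset\Omega$ and put $O_\vartheta=\{x\in\Omega:|u_\vartheta(x)|<1/2\}$. Extend $1-w_\vartheta$ to $f_\vartheta\in H^r(\R^d)$ with norm at most $C\delta$. Then $f_\vartheta\ge1/2$ almost everywhere on the open set $O_\vartheta$.

Let $E\subset\R^d$ be a subspace of dimension $\min\{m,d\}<2r$. For almost every $y\in E^\perp$ such that $y+E$ meets $O_\vartheta$, Sobolev embedding on $E$ bounds $\|f_\vartheta(y+\cdot)\|_{H^r(E)}$ below by a positive constant. Integration in $y$ gives
$$
|V\cap(O_\vartheta+E)|\le C\delta^2,
$$
uniformly in $E$. Now let $X_0,\dots,X_m$ be independent and uniform in $V$. Change variables to $X_0$ and $Z_j=X_j-X_0\in V-V$. For fixed $Z_1,\dots,Z_m$, apply the last estimate to a subspace containing them, and then integrate in the $Z_j$. This yields
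\begin{equation}\label{eq:simplex}
\mathbb P\bigl(\operatorname{conv}(X_0,\dots,X_m)\cap O_\vartheta\neq\emptyset\bigr)\le C\delta^2 .
\end{equation}

The sphere has centrally symmetric triangulations of arbitrarily small mesh in which every vertex lies in at most $C$ simplices. To obtain one, subdivide a uniform cubical grid on $\partial[-1,1]^{m+1}$ barycentrically and project radially. Choose the mesh so small that no simplex contains antipodal points, and that $\|u_\vartheta-u_{\vartheta'}\|_\infty<1/2$ whenever $\vartheta,\vartheta'$ lie in one simplex.

Assign an independent uniform point of $V$ to each antipodal pair of vertices. Extending by barycentric coordinates gives an even continuous map $X:\mathbb S^m\to V$. For each $m$-simplex $\Delta$ pick $\vartheta_\Delta\in\Delta$, and consider the event that $X(\Delta)$ meets $O_{\vartheta_\Delta}$. Its probability is at most $C\delta^2$ by \eqref{eq:simplex}, and it shares random points with at most $C$ other events.

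If $\delta$ is below a constant depending only on $m,r,\Omega$, the local lemma gives an $X$ for which none of these events occurs. For $\vartheta\in\Delta$ we then have
$|u_\vartheta(X(\vartheta))|>|u_{\vartheta_\Delta}(X(\vartheta))|-1/2\ge0$.
So $\vartheta\mapsto u_\vartheta(X(\vartheta))$ is a continuous odd map $\mathbb S^m\to\R^m$ without zeros. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\subsection{Additive codes in the critical dimension}

In this subsection $r\ge1$ and $m=2r$. We write points of $\R^m$ as $x=(x_1,x')$.

\begin{lemma}[Logarithmic cutoffs]\label{lem:cutoff}
For $L\ge2$ there are smooth functions $\Theta_L:\R^m\to[0,1]$, equal to one near the origin and supported in $\{|x|\le2e^{-L}\}$, such that
$$
\|\Theta_L\|_{H^r}^2\le C/L,\qquad
|\partial^\alpha\Theta_L(x)|\le C_\alpha|x|^{-|\alpha|},\qquad
\Theta_L(x_1,x')=\Theta_L(x_1,0)\ \text{ for }|x'|\le\tfrac12e^{-2L}.
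$$
\end{lemma}

\begin{proof}
Choose $\nu$ smooth away from the origin and positively homogeneous of degree one, with $|x|/2\le\nu(x)\le|x|$, and with $\nu(x)=|x_1|$ when $|x'|\le|x_1|$. Choose a smooth $\beta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $\Theta_L=\beta(-L^{-1}\log\nu)$.

For $\alpha\ne0$, the derivative $\partial^\alpha\Theta_L$ is bounded by $C_\alpha L^{-1}|x|^{-|\alpha|}$ and is supported in $\{e^{-2L}\le|x|\le2e^{-L}\}$. Since $m=2r$, integration gives the norm bound. The last identity is clear if $|x'|\le|x_1|$. Otherwise $|x|\le e^{-2L}$, and both sides equal one.
\end{proof}

\begin{proposition}[Additive code]\label{prop:code}
For each $n\ge1$ there is $C=C(n,r)$ with the following property. For every $\delta\in(0,1)$ there are continuous piecewise affine paths $g_1,\dots,g_n:[0,1]\to C^\infty(\T^m;\R^m)$ and a smooth map $\mathcal D:\R^m\times\T^m\to\R^n$ such that, for all $t\in[0,1]^n$, the function $h_t=\sum_ig_i(t_i)$ satisfies
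$$
\|\mathcal D(h_t,\cdot)\|_\infty\le C,\qquad
\|\mathcal D(h_t,\cdot)-t\|_{H^r(\T^m)}\le C\delta .
$$
\end{proposition}

The idea is to store $t_i$ in a counter $z_i(x)\approx Nt_i$, which is raised on one small cell at a time. At most points all counters are integers, so they can be recovered from a generic linear combination. A flag $f$ switches the output off near the cells that are being raised. The flag has no coordinate of its own, so it sometimes imitates another value of the counters. We arrange that this happens only near a bounded number of points, where Lemma~\ref{lem:cutoff} makes the error small.

\begin{proof}
By adding coordinates we may assume $n\ge m$. Constants $C$ depend only on $n$ and $r$.

Let $\be$ be the last basis vector of $\R^m$. Fix a real $m\times n$ matrix $\mathsf A$, with columns $\mathsf A_i$, whose entries are algebraically independent over $\mathbb Q$. For $I\subset\{1,\dots,n\}$ put
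$Z_I=\{z\in\R^n:z_i\in\Z\text{ for }i\notin I\}$. Then:
\begin{itemize}
\item[(A1)] If $|I|\le m-2$, the map $(z,f)\mapsto\mathsf Az+f\be$ is injective on $Z_I\times\R$.
\item[(A2)] If $|I|=m-1$, the vectors $(\mathsf A_i)_{i\in I}$ and $\be$ form a basis, and $\mathsf A$ is injective on $Z_I$.
\end{itemize}
Indeed, let $\bk\ne0$ be an integer vector supported outside $I$. The determinant $\det(\mathsf A_I,\mathsf A\bk,\be)$ for $|I|=m-2$, and the determinants $\det(\mathsf A_I,\be)$ and $\det(\mathsf A_I,\mathsf A\bk)$ for $|I|=m-1$, are nonzero integer polynomials in the entries of $\mathsf A$. Hence they do not vanish. In (A1), a smaller set $I$ may be enlarged.

\medskip\noindent\emph{Step 1: geometry and cutoffs.}
Choose $\Theta=\Theta_L$ with $\|\Theta\|_{H^r}\le\delta$, and put $\theta=\Theta(\cdot,0)$ and $v_0=\frac12e^{-2L}$. Note that $\theta(0)=1$ and that $\Theta$ is supported in the open unit ball. Next let $\psi=\Theta_{L'}$, viewed on $\T^m$. By \eqref{eq:M3}, we can take $L'$ so large that
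\begin{equation}\label{eq:psi}
\|\theta(\Psi)-1\|_{H^r}\le\delta
\end{equation}
whenever $\Psi$ is a combination of $n$ translates of $\psi$ with coefficients in $[0,1]$. Then choose $\ell=1/(nJ)$, with $J$ an integer so large that
\begin{equation}\label{eq:ell}
\psi=1\text{ on }[-(n+2)\ell,(n+2)\ell]^m,\qquad 2nm\ell\,\|\psi\|_{C^r}\le1 .
\end{equation}

Consider the cubical grid of mesh $\ell$ in $\T^m$. Give the hyperplane $\{x_j=p\ell\}$ the color $i\in\{1,\dots,n\}$ with $i\equiv p\pmod n$. The hyperplanes of color $i$ cut the torus into $J^m$ cubes, called $i$-cells.

Near an edge $E$ of the grid, translate and permute the coordinates to $(y_1,y')$, so that $E=[0,\ell]\times\{0\}$. Define
$$
\omega=\frac{y_1(\ell-y_1)}{4\ell},\qquad
T_E=\log\frac{y_1}{\ell-y_1},\qquad
V_E=\frac{y'}{\omega},\qquad
\Sigma_E=\{0<y_1<\ell,\ |V_E|\le1\}.
$$
On $\Sigma_E$ we have $|y'|\le\frac14\min\{y_1,\ell-y_1\}$. The sets $\Sigma_E$ are therefore pairwise disjoint. Each is connected, meets only the $m-1$ grid hyperplanes containing $E$, and becomes closed when the endpoints of $E$ are added. Fix a set $I_E$ of exactly $m-1$ colors that includes the colors of these hyperplanes.

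Put $\chi=1-\sum_v\Theta_{L''}(\cdot-v)$, where $v$ runs over the vertices of the grid. Take $L''$ so large that $2e^{-L''}<\ell/4$ and $\|1-\chi\|_{H^r}\le\delta$. Then $0\le\chi\le1$ and
\begin{equation}\label{eq:chi}
|\partial^\alpha\chi(x)|\le C\operatorname{dist}(x,\ell\Z^m)^{-|\alpha|}\qquad(|\alpha|\le r).
\end{equation}
The set $\Gamma=\supp\chi$ contains no vertex, so the sets $\Gamma_E=\Gamma\cap\Sigma_E$ are compact and disjoint.

For $0<w<\ell/4$, let $I(x)$ be the set of colors of the grid hyperplanes at distance at most $w$ from $x$. We have $I(x)\subset I(x_0)$ for all $x$ near $x_0$. Fix $w$ so small that:
\begin{itemize}
\item[(B1)] $I(x)\subset I_E$ for all $x\in\Gamma_E$.
\item[(B2)] If $x\in\Gamma$ and $|I(x)|\ge m-1$, then $x\in\Sigma_E$ and $|V_E(x)|<v_0$ for some $E$.
\end{itemize}
Compactness of $\Gamma_E$ gives (B1). For (B2), such an $x$ lies within $w\sqrt m$ of the union of the edges. This compact union is covered by the open sets $\T^m\setminus\Gamma$ and $\{x\in\Sigma_E:|V_E|<v_0\}$.

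For each cell $Q$, let $\phi_Q$ be the convolution of $1_Q$ with a fixed nonnegative mollifier supported in the ball of radius $w$. For each color $i$ these functions form a partition of unity, and $\phi_Q(x)=1_Q(x)$ for all $i$-cells $Q$ whenever $i\notin I(x)$.

Let $\psi_Q$ be the translate of $\psi$ to the center of $Q$. Choose a smooth $b_Q:\T^m\to[0,1]$ as follows. It equals one on $\Gamma\cap\supp\phi_Q$ and on every $\Gamma_E$ that meets $\supp\phi_Q$. It vanishes on all other $\Gamma_E$ and outside the open cube of side $2(n+2)\ell$ concentric with $Q$. These requirements concern two disjoint compact sets, so $b_Q$ exists. By \eqref{eq:ell}, $\psi_Q=1$ wherever $b_Q\ne0$. Finally, choose a smooth $T\ge0$ on $\T^m$ such that $T-T_E$ is constant on each $\Gamma_E$.

\medskip\noindent\emph{Step 2: the encoder.}
The integer $N$ and the numbers $\eta,\Lambda>0$ are chosen below. For each color $i$, run $N$ times through a list of the $i$-cells. Divide $[0,1]$ into $NJ^m$ equal intervals, one for each entry. On the interval of an entry $Q$, set
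$$
z_i=z_i^-+\lambda_4\phi_Q,\qquad
f_i=\eta\lambda_1\psi_Q+\eta\lambda_2b_QT+\Lambda\lambda_3b_Q,\qquad
g_i=z_i\mathsf A_i+f_i\be .
$$
Here $z_i^-$ is the sum of $\phi_{Q'}$ over all earlier entries $Q'$. As $t_i$ crosses the interval, $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ follows the polygonal path
$$
0000\to1000\to1100\to1110\to1111\to1101\to1001\to0001 .
$$
Thus $g_i$ is continuous and piecewise affine in $t_i$, and
\begin{equation}\label{eq:order}
\lambda_2>0\Rightarrow\lambda_1=1,\qquad
\lambda_3>0\Rightarrow\lambda_2=1,\qquad
0<\lambda_4<1\Rightarrow\lambda_3=1 .
\end{equation}
With $z=(z_1,\dots,z_n)$ and $f=\sum_if_i$, we have $h_t=\mathsf Az+f\be$, where $z(x)\in[0,N]^n$ and $f\ge0$.

The function $z_i-Nt_i$ is a combination of the $\phi_Q$ with coefficients in $[-1,1]$. We may therefore fix $N$ so large that
\begin{equation}\label{eq:counter}
\|z/N-t\|_{C^r}\le\delta\qquad\text{for all }t .
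\end{equation}
Moreover,
\begin{equation}\label{eq:digital}
x\in\Gamma\ \text{ and }\ f(x)<\Lambda\quad\Longrightarrow\quad z(x)\in Z_{I(x)} .
\end{equation}
Indeed, if $i\notin I(x)$ and $z_i(x)\notin\Z$, then $0<\lambda_4<1$ and $\phi_Q(x)=1$ for the current $i$-cell. Hence $\lambda_3b_Q(x)=1$.

\medskip\noindent\emph{Step 3: the decoder.}
Fix an edge $E$ and $\bk\in\{0,\dots,N\}^{I_E^c}$. By (A2), the equations $\mathsf Az+f\be=h$ and $z|_{I_E^c}=\bk$ have a unique solution $(z^{\bk}(h),f^{\bk}(h))$, which is affine in $h$. We suppress its dependence on $E$. The differences $z^{\bk}-z^{\bk'}$ and $f^{\bk}-f^{\bk'}$ are independent of $h$ and bounded by $CN$. For $\bk\ne\bk'$, the second difference is nonzero by (A2).

Let $\Delta>0$ and $\Delta'$ be the least and greatest values of $|f^{\bk}-f^{\bk'}|$, over all $E$ and all $\bk\ne\bk'$. Choose $\eta$ with
\begin{equation}\label{eq:eta}
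\eta\,(n+n\|T\|_\infty+2)<\Delta,
\end{equation}
and put $\Lambda_0=\Delta'+\eta$. Choose $\Lambda>\Lambda_0$ so large that some smooth function $\zeta$ of the last coordinate of $h$ satisfies, for all $z\in[0,N]^n$,
$$
\zeta(\mathsf Az+f\be)=1\ \text{ if }f\le\Lambda_0,\qquad
\zeta(\mathsf Az+f\be)=0\ \text{ if }f\ge\Lambda .
$$

Call a triple $(z,f,x)$ \emph{regular} if $x\in\Gamma$, $z\in Z_{I(x)}\cap[0,N]^n$ and $f\ge0$. For a regular triple, put $h=\mathsf Az+f\be$ and
\begin{equation}\label{eq:o}
o(z,f,x)=\theta\Bigl(\frac f\eta\Bigr)\frac zN
+\sum_E1_{\Sigma_E}(x)\sum_{\bk\ne z|_{I_E^c}}
\Theta\Bigl(\frac{f^{\bk}(h)}\eta,V_E(x)\Bigr)\frac{z^{\bk}(h)}N .
\end{equation}
If $x\in\Sigma_E$, then (B1) shows that the excluded index $\bk_0=z|_{I_E^c}$ is an integer vector, so $(z^{\bk_0}(h),f^{\bk_0}(h))=(z,f)$. In particular, every term of \eqref{eq:o} vanishes when $f\ge\Lambda_0$.

We claim that there is a smooth $\mathcal D_0$ with $\mathcal D_0(h,x)=o(z,f,x)$ for all regular triples. By a partition of unity in $x$, it suffices to construct $\mathcal D_0$ for $x$ near a given $x_0\in\Gamma$. There are two cases.

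If $x_0\in\Sigma_E$ and $|V_E(x_0)|<v_0$, take
$$
\mathcal D_0(h,x)=\sum_{\text{all }\bk}\Theta\bigl(f^{\bk}(h)/\eta,V_E(x)\bigr)\,z^{\bk}(h)/N .
$$
Near $x_0$ we have $\Theta(\cdot,V_E(x))=\theta$, so the term with index $\bk_0$ is the first term of \eqref{eq:o}.

Otherwise $I=I(x_0)$ has at most $m-2$ elements, by (B2). Regular triples with $x$ near $x_0$ have $z\in Z_I$. By (A1), the finitely many parallel affine spaces
$$
\{\mathsf Az+f\be:\ z\in\R^n,\ f\in\R,\ z|_{I^c}=\mathbf j\},\qquad \mathbf j\in\{0,\dots,N\}^{I^c},
$$
are disjoint, and on each of them $z$ and $f$ are affine functions of $h$. A small neighborhood of $x_0$ meets $\Sigma_E$ only if $x_0\in\Sigma_E$. In that case $I\subset I_E$, so $\mathbf j$ determines the excluded index. Also, $1_{\Sigma_E}\Theta(\cdot,V_E)$ is smooth away from the vertices. Hence \eqref{eq:o} defines a smooth function of $h$ in each affine space and of $x$ near $x_0$. Extend it to $h\in\R^m$ by orthogonal projection onto these spaces and cutoffs with disjoint supports. This proves the claim.

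Set $\mathcal D(h,x)=\chi(x)\zeta(h)\mathcal D_0(h,x)$. By \eqref{eq:digital}, the value $\mathcal D(h_t(x),x)$ equals $\chi(x)\,o(z(x),f(x),x)$ if $x\in\Gamma$ and $f(x)<\Lambda$, and it is zero otherwise. Thus
\begin{equation}\label{eq:split}
\mathcal D(h_t,\cdot)=\chi\,\theta(f/\eta)\,z/N+\sum_E\mathcal E_E,
\end{equation}
where $\mathcal E_E$ is the contribution of $E$ in \eqref{eq:o}, multiplied by $\chi$, on $\Gamma_E\cap\{f<\Lambda\}$, and is zero elsewhere.

\medskip\noindent\emph{Step 4: the main term.}
Fix $t$. Let $Q_i$ and $\lambda^i_1,\dots,\lambda_4^i$ be the current cell and parameters of color $i$, and put $\Psi=\sum_i\lambda^i_1\psi_{Q_i}$. By \eqref{eq:order}, at every point either $f/\eta=\Psi$ or $f/\eta\ge\Psi\ge1$. In both cases $\theta(f/\eta)=\theta(\Psi)$. Now \eqref{eq:M1}, \eqref{eq:psi}, \eqref{eq:counter} and $\|1-\chi\|_{H^r}\le\delta$ give
$$
\|\chi\,\theta(f/\eta)\,z/N-t\|_{H^r}\le C\delta .
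$$

\medskip\noindent\emph{Step 5: the false readings.}
Each $b_{Q_i}$ is identically zero or identically one on $\Gamma_E$. On this set, therefore,
$$
f=\eta(\Psi+\mu T)+c,\qquad
\mu=\sum_i\lambda_2^ib_{Q_i}\in[0,n],\qquad
c=\Lambda\sum_i\lambda_3^ib_{Q_i},
$$
with constant $\mu$ and $c$. If $c\ge\Lambda$, then $\mathcal E_E=0$. Suppose that $c<\Lambda$. For $i\notin I_E$, the set $\Sigma_E$ lies in one $i$-cell. By (B1) and the argument for \eqref{eq:digital}, $\bk_0=z|_{I_E^c}$ is a constant integer vector on $\Gamma_E$. Hence, on all of $\Gamma_E$,
$$
\mathcal E_E=\chi\sum_{\bk\ne\bk_0}
\Theta\Bigl(\frac{f+(f^{\bk}-f^{\bk_0})}\eta,V_E\Bigr)\frac{z+(z^{\bk}-z^{\bk_0})}N,
$$
where both sides vanish at points with $f\ge\Lambda$.

By \eqref{eq:eta}, we have $0\le f-c<\Delta-2\eta$ on $\Gamma_E$. So an index $\bk$ contributes only if $f^{\bk_0}-f^{\bk}$ lies in $(c-\eta,c-\eta+\Delta)$. At most one index has this property, and for $c=0$ it is the excluded index $\bk_0$. Thus $\mathcal E_E\ne0$ requires $c>0$. This holds for at most $C$ edges, by the support condition on the $b_{Q_i}$, and it forces $\mu\ge1$, by \eqref{eq:order}. For an edge with $\mathcal E_E\neq0$ we obtain, on all of $\T^m$,
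$$
\mathcal E_E=\chi\,1_{\Sigma_E}\,(\Theta\circ\Xi)\,(z/N+v),\qquad
\Xi=(\Psi+\mu T_E+c',\,V_E),
$$
with constants $c'\in\R$ and $v\in\R^n$, $|v|\le C$.

Since $0\le\Psi\le n$ and $\mu\ge1$, the function $\Theta\circ\Xi$ is supported in a part $\Sigma'$ of $\Sigma_E$ on which $T_E$ ranges over an interval of length $n+2$. As $|d\log\omega/dT_E|\le1$, both $\omega$ and the distance to the vertices are comparable on $\Sigma'$ to a single number $\omega_0\le\ell$. Using \eqref{eq:ell} for the derivatives of $\Psi$, we get
$$
|\partial^\alpha\Xi|\le C\omega_0^{-|\alpha|}\quad\text{on }\Sigma',\qquad 1\le|\alpha|\le r .
$$
The curves $V_E=\mathrm{const}$ in $\Sigma_E$, parametrized by $T_E$, have speed at most $\ell$, because $dy_1/dT_E=4\omega$. By \eqref{eq:ell}, the first component of $\Xi$ increases along them at rate at least $1/2$. Hence $\Xi$ is injective, and its Jacobian is at least $\omega^{-m}/8$. A change of variables gives
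$$
\|(\partial^\beta\Theta)\circ\Xi\|_{L^2(\Sigma')}\le C\omega_0^{m/2}\delta\qquad(|\beta|\le r).
$$
The chain rule and \eqref{eq:chi} now yield, for $|\alpha|\le r=m/2$,
$$
\|\partial^\alpha(\chi\,\Theta\circ\Xi)\|_{L^2(\Sigma_E)}\le C\omega_0^{m/2-|\alpha|}\delta\le C\delta .
$$
Finally, $\|z/N+v\|_{C^r}\le C$ by \eqref{eq:counter}. So $\|\mathcal E_E\|_{H^r}\le C\delta$ and $\|\mathcal E_E\|_\infty\le C$. Summing the at most $C$ nonzero terms in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{One atom realizes every additive code}

Fix a free matrix $S$. We construct a symbol whose translates approximate, up to scale, the symbol of every smooth compactly supported kernel. Since zero extension creates a jump at $\partial\Omega$, its pieces must be placed at frequencies where this jump has little energy.

\begin{lemma}\label{lem:atom}
There is a smooth bounded scalar symbol $\rho$, depending only on $S$ and $\Omega$, such that $\mathcal K=\mathcal K_{S,\rho}$ has the following properties whenever $r\le d/2<s$.
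\begin{itemize}
\item[(i)] $\mathcal K:H^s(\Omega)\to C^r(\overline\Omega)$ is bounded, and each $\mathcal Kv$ extends to a function in $C^r(\R^d)$.
\item[(ii)] For each $\kappa\in C_c^\infty(\R^d)$ there are $c>0$ and smooth functions $\mathfrak e_j$ of modulus one such that
$$
c\,\overline{\mathfrak e_j}\,\mathcal K(\mathfrak e_jv)\longrightarrow\kappa*v\quad\text{in }H^s(\Omega),
$$
uniformly on compact sets of functions $v\in H^s(\R^d)$ supported in $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s_0=\lfloor d/2\rfloor+1$ and $\mathsf w=|\widehat{1_\Omega}|^2*\langle\cdot\rangle^{-2s_0}$. Both factors are integrable, so $\mathsf w\in L^1(\R^d)$. Write $\gamma_S\mathsf Ev=1_\Omega\widetilde v$, where $\widetilde v$ is a Sobolev extension of $\gamma_Sv$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
|\widehat{\gamma_S\mathsf Ev}(\xi)|\le C\,\mathsf w(\xi)^{1/2}\|v\|_{H^{s_0}(\Omega)} .
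\end{equation}
Since $\langle\xi\rangle^{-d}$ is not integrable, $\liminf_{|\xi|\to\infty}\langle\xi\rangle^d\mathsf w(\xi)=0$. Peetre's inequality gives $\mathsf w(\xi+\xi')\le C\langle\xi'\rangle^{2s_0}\mathsf w(\xi)$. Hence, for any fixed radius, the integral of $\langle\xi\rangle^{d/2}\mathsf w^{1/2}$ is arbitrarily small over suitable arbitrarily distant balls of that radius.

Let $(\varphi_\nu)_{\nu\ge1}\subset C_c^\infty(\R^d)$ be a dense sequence in the closed unit ball of $C_0(\R^d;\C)$. Choose $R_\nu\ge\nu$ with $\supp\varphi_\nu\subset\{|\xi|<R_\nu\}$. Inductively choose centers $\xi_\nu$ so that the balls $\{|\xi-\xi_\nu|<R_\nu\}$ are disjoint and
$$
\int_{|\xi-\xi_\nu|<R_\nu}\langle\xi\rangle^{d/2}\mathsf w(\xi)^{1/2}\,d\xi\le2^{-\nu}.
$$
Set $\varphi=\sum_\nu\varphi_\nu(\cdot-\xi_\nu)$ and $\rho=\varphi(B^{-1}\cdot)$. By \eqref{eq:w}, the $L^1$ norm of $\langle\xi\rangle^{d/2}\varphi\,\widehat{\gamma_S\mathsf Ev}$ is at most $C\|v\|_{H^{s_0}}$. With \eqref{eq:conj}, this proves (i).

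For (ii), take $c>\|\widehat\kappa\|_\infty$ and $\nu_j\to\infty$ with $\varphi_{\nu_j}\to\widehat\kappa/c$ uniformly. Then $\varphi(\cdot+\xi_{\nu_j})\to\widehat\kappa/c$ pointwise, and these symbols are bounded by one. For $\mathfrak e_j(x)=\overline{\gamma_S(x)}e^{2\pi i\xi_{\nu_j}\cdot x}$, formula \eqref{eq:conj} gives
$\overline{\mathfrak e_j}\,\mathcal K(\mathfrak e_jv)=\mathcal M_{\varphi(\cdot+\xi_{\nu_j})}v$ on $\Omega$.
These multipliers converge strongly on $H^s(\R^d)$ by dominated convergence. They are uniformly bounded, so the convergence is uniform on compact sets.
\end{proof}

From now on $\mathcal K$ acts componentwise on $\C^q$. A convolution responds to different input points with translates of a single profile, whereas the code needs unrelated profiles. The next lemma removes this restriction, up to a common factor that the projection can absorb.

\begin{lemma}\label{lem:realize}
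Let $s>d/2$, let $K\subset H^s(\Omega;\R^{d_a})$ be compact, and let $\tau>0$. Consider a finite sum
$$
H(a)=\sum_j\beta_j(a(y_j))\,p_j,
$$
where $y_j\in\Omega\cap\tau\Z^d$ may repeat, the $\beta_j$ are continuous, and the $p_j:\R^d\to\C^q$ are smooth and $\tau\Z^d$-periodic. For each $\varepsilon>0$ there are $u\in C^\infty(\R^d;\C)$ and $R\in C_c^\infty(\R^{d_a}\times\Omega;\C^q)$ with
$$
\sup_{a\in K}\|u\,\mathcal K(R(a,\cdot))-H(a)\|_{H^s(\Omega)}<\varepsilon .
$$
\end{lemma}

\begin{proof}
By approximation, we may assume that $\beta_j\in C_c^\infty$ and that the $p_j$ are trigonometric polynomials. Put
$$
\zeta(x)=(e^{2\pi ix_1/\tau},\dots,e^{2\pi ix_d/\tau}),\qquad
\Phi=\frac{\tau}{2\pi i}\sum_{l=1}^d\zeta_l,
$$
so that $\Phi$ is periodic and $\nabla\Phi=\zeta$. Write $p_j=u_0P_j(\zeta)$, where the $P_j$ are polynomials and $u_0$ is a common negative power of $\zeta_1\cdots\zeta_d$.

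Let $\varphi_j$ be $P_j(-\partial)$ applied to a mollifier. As the mollifier concentrates at the origin, integration by parts shows that $\int\varphi_j(y)e^{y\cdot\zeta(x)}dy\to P_j(\zeta(x))$ in $C^s$. We may thus assume that
$$
p_j(x)=u_0(x)\int\varphi_j(y)e^{y\cdot\zeta(x)}\,dy,\qquad\varphi_j\in C_c^\infty(\R^d;\C^q).
$$

For large $\lambda$, put $R_\lambda(z,y)=\sum_j\beta_j(z)\lambda^d\varphi_j(\lambda(y-y_j))$, which has compact support in $\R^{d_a}\times\Omega$. Choose $\kappa_\lambda\in C_c^\infty(\R^d)$ equal to $e^{-\lambda\Phi}$ near $\overline\Omega-\overline\Omega$. Each $y_j$ is a period of $\Phi$. Hence, for $x\in\Omega$,
$$
e^{\lambda\Phi(x)}\bigl(\kappa_\lambda*R_\lambda(a,\cdot)\bigr)(x)
=\sum_j\int\beta_j\bigl(a(y_j+y/\lambda)\bigr)\varphi_j(y)\,
e^{\lambda(\Phi(x)-\Phi(x-y/\lambda))}\,dy .
$$
As $\lambda\to\infty$, the exponent tends to $y\cdot\zeta(x)$ together with all its $x$-derivatives, uniformly for bounded $y$. Since $K$ is equicontinuous, $u_0$ times the right side tends to $H(a)$ in $C^s(\overline\Omega)$, uniformly on $K$.

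Fix $\lambda$ so that the $H^s$ error is below $\varepsilon/2$. The functions $R_\lambda(a,\cdot)$, $a\in K$, form a compact subset of $H^s(\R^d)$ and are supported in $\Omega$. Apply Lemma~\ref{lem:atom}(ii) to $\kappa_\lambda$. For large $j$, the choices $R=\mathfrak e_jR_\lambda$ and $u=c\,\overline{\mathfrak e_j}\,u_0e^{\lambda\Phi}$ give the claim.
\end{proof}

\section{The exact channel count}\label{sec:main}

We consider the two settings of~\cite{AR}. Either $X=C^s(\overline\Omega;\R^{d_a})$ and $Y=C^r(\overline\Omega;\R^{d_u})$, or $X=H^s(\Omega;\R^{d_a})$ and $Y=H^r(\Omega;\R^{d_u})$.

The upper bound uses one fixed layer. Let $\mathcal K$ be as in Lemma~\ref{lem:atom}, and let $\mathbf1\in\R^{2q}$ have all entries equal to one. Choose $\alpha>0$ so small that
$b_0=t_*\mathbf1+\alpha\mathcal K(\sigma(t_*)\mathbf1)$
maps $\overline\Omega$ into $I_\sigma^{2q}$. Define
$$
\mathcal L_*(v)=\sigma(t_*\mathbf1+\alpha\mathcal Kv),\qquad v:\Omega\to\C^q .
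$$
This layer depends only on $S$, $\Omega$, $\sigma$ and $q$.

The lower bounds use one fixed target. Choose an open cube $U$ and a vector $y_*$ such that $\overline U$ and $\overline U+y_*$ are disjoint subsets of $\Omega$. Let $a_1$ be the first component of $a$, and let $\be_1$ denote a first basis vector. Define the operator with constant outputs
$$
\mathcal G_*(a)=\Bigl(\int_Ua_1(y)\,a_1(y+y_*)\,dy\Bigr)\be_1 .
$$
Fix an integer $k>s+d/2$, and let $K_*$ be the closed unit ball of $H^k(\Omega;\R^{d_a})$. In both settings $\mathcal G_*$ is continuous, and $K_*$ is compact in $X$ and bounded in $L^\infty$. Put
$$
e_q(Y)=\inf_{\mathcal N\in\mathfrak N_q}\ \sup_{a\in K_*}\|\mathcal G_*(a)-\mathcal N(a)\|_Y .
$$

\begin{theorem}\label{thm:main}
Let $\sigma$ be smooth, globally Lipschitz and nonpolynomial, and let $S$ be any free symplectic matrix.
\begin{itemize}
\item[(a)] Let $r\le d/2<s$ and $q=\max\{1,r\}$. Then the operators $\mathcal Q\circ\mathcal L_*\circ\mathcal R\in\mathfrak N_q$, with $x$ as the only positional input, are universal from $H^s$ to $H^r$.
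\item[(b)] If $1\le q<r$, then $e_q(H^r)>0$.
\item[(c)] If $Y=C^r$, or if $Y=H^r$ with $r>d/2$, then
$$
c\,q^{-2k/d}\le e_q(Y)\le C\,q^{-2k/d}\qquad(q\ge1),
$$
with $c,C>0$ independent of $q$. The upper bound is achieved with the averaging atom of~\cite{AR}.
\end{itemize}
In particular, \eqref{eq:answer} holds.
\end{theorem}

\begin{proof}
\emph{(a)} Fix $\mathcal G$, $K$ and $\varepsilon$. All estimates below are uniform in $a\in K$.

We first reduce to finitely many samples. If $\tau>0$ is small, then any $a,a'\in K$ with $|a-a'|\le\tau$ on $\Omega\cap\tau\Z^d$ satisfy $\|\mathcal G(a)-\mathcal G(a')\|_{H^r}<\varepsilon$. Otherwise, counterexamples with $\tau\to0$ would have subsequential limits that coincide, by equicontinuity, but have different images.

Fix such a $\tau$. Let $t(a)\in[0,1]^n$ list all components of these samples, after a fixed affine rescaling. Take a smooth partition of unity $(\beta_l)$ on $t(K)$, subordinate to finitely many small balls centered at points $t(a^{(l)})$ with $a^{(l)}\in K$. Choose $w_l\in C^\infty(\R^d;\R^{d_u})$ within $\varepsilon$ of $\mathcal G(a^{(l)})$ in $H^r(\Omega)$. Then $F(t,x)=\sum_l\beta_l(t)w_l(x)$ satisfies
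$$
\|\mathcal G(a)-F(t(a),\cdot)\|_{H^r}<2\varepsilon .
$$

Next we encode the samples. Apply Proposition~\ref{prop:code} with $q$ in place of $r$, so that $m=2q$. Define $\varpi:\R^d\to\T^m$ by
$$
\varpi(x)=(x_1,\dots,x_{2r})/\tau\ \text{ if }r\ge1,\qquad
\varpi(x)=(x_1/\tau,0)\ \text{ if }r=0 .
$$
The first formula uses $2r\le d$. Composition with $\varpi$ is bounded from $H^q(\T^m)$ to $H^r(\Omega)$; for $r=0$ this is the trace theorem. Put
$$
H(a)=h_{t(a)}\circ\varpi,\qquad F_1(h,x)=F\bigl(\mathcal D(h,\varpi(x)),x\bigr).
$$
The $L^\infty$ bound in Proposition~\ref{prop:code} is independent of $\delta$. Applying \eqref{eq:M3} to each $\beta_l$ and taking $\delta$ small, we obtain
$\|\mathcal G(a)-F_1(H(a),\cdot)\|_{H^r}<3\varepsilon$.

The paths $g_i$ are piecewise affine, so $H$ has the form required in Lemma~\ref{lem:realize}. Superposition with $F_1$ is Lipschitz on bounded subsets of $H^s$, and $s>r$. The lemma therefore gives $u$ and $R$ such that $F_2(h,x)=F_1(u(x)h,x)$ satisfies
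\begin{equation}\label{eq:F2}
\|\mathcal G(a)-F_2(\mathcal K(R(a,\cdot)),\cdot)\|_{H^r}<4\varepsilon .
\end{equation}

It remains to insert the activations, which we do by local inversion as in~\cite{AR}. The function $R$ is bounded. So, for small $\lambda>0$, there is a smooth $\widetilde R$ with $\sigma\circ\widetilde R=\sigma(t_*)\mathbf1+\lambda R$. With the lifting $\sigma(\widetilde R(a,\cdot))$, the preactivation of $\mathcal L_*$ is
$$
b_0+\alpha\lambda\,\mathcal K(R(a,\cdot)).
$$
By Lemma~\ref{lem:atom}(i), these functions are bounded in $C^r(\overline\Omega)$. For small $\lambda$ their coordinates lie in a compact interval $I_1\subset I_\sigma$. Fix such a $\lambda$, and choose $\varsigma\in C^\infty(\R)$ with $\varsigma\circ\sigma=\mathrm{id}$ on $I_1$. Set
$$
F_3(v,x)=F_2\Bigl(\frac{\varsigma(v)-\widetilde b_0(x)}{\alpha\lambda},x\Bigr),
$$
where $\widetilde b_0\in C^\infty(\R^d)$ is close to $b_0$ in $C^r(\overline\Omega)$. With $b_0$ in place of $\widetilde b_0$, this projection would reproduce the approximant in \eqref{eq:F2} exactly. We may thus keep the error below $5\varepsilon$.

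Now replace $\widetilde R$ by a network that is close to it in $C^s$ on a large compact set. By \eqref{eq:M2}, the lifted functions change arbitrarily little in $H^s(\Omega)$. By Lemma~\ref{lem:atom}(i), the hidden states change arbitrarily little in $C^r(\overline\Omega)$, so the error stays below $6\varepsilon$. The hidden states remain bounded in $C^r$. Replacing $F_3$ by a network that is close to it in $C^r$ on a large compact set leaves the error below $7\varepsilon$. This proves (a).

\medskip\noindent
\emph{(b)} Let $\mathcal N\in\mathfrak N_q$ have finite error $\varepsilon$ on $K_*$, and put $m=2q$. Choose $\varphi_0,\dots,\varphi_m\in C_c^\infty(U)$ as disjointly supported translates of a fixed bump, rescaled to width comparable to $q^{-1/d}$. Normalize them by $\|\varphi_j\|_{H^k}^2=1/2$. Then
$$
\mu:=\|\varphi_j\|_{L^2}^2\ge c\,q^{-2k/d}.
$$
For $\vartheta\in\mathbb S^m$, put $\varphi_\vartheta=\sum_j\vartheta_j\varphi_j$ and
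$$
a^\pm_\vartheta=\bigl(\pm\varphi_\vartheta+\varphi_\vartheta(\cdot-y_*)\bigr)\be_1 .
$$
Then $a_\vartheta^\pm\in K_*$ and $\mathcal G_*(a_\vartheta^\pm)=\pm\mu\be_1$. The two inputs agree outside $U$, so their liftings differ by
$$
v_\vartheta=\Phi^{\rm lift}(\varphi_\vartheta\be_1,p_{\rm in})-\Phi^{\rm lift}(-\varphi_\vartheta\be_1,p_{\rm in}).
$$
This function is odd in $\vartheta$, smooth in all variables, and supported in a fixed compact subset of $U$. Bounded Fourier multipliers are bounded on every $H^j(\R^d)$. Taking $j>d/2$ in \eqref{eq:conj}, we see that
$$
u_\vartheta:=\mathcal U(a^+_\vartheta)-\mathcal U(a^-_\vartheta)
=\Bigl(W+\sum_j\mathcal K_{S_j,P_j}\Bigr)v_\vartheta
$$
is continuous on $\mathbb S^m\times\overline\Omega$, odd in $\vartheta$, and valued in $\R^m$. The activation and the projection are Lipschitz, so for some $L$,
\begin{equation}\label{eq:collision}
|\mathcal N(a_\vartheta^+)-\mathcal N(a_\vartheta^-)|\le L|u_\vartheta|\quad\text{almost everywhere}.
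\end{equation}

Let $w_\vartheta$ be the first component of $(\mathcal N(a_\vartheta^+)-\mathcal N(a_\vartheta^-))/(2\mu)$. Then $\|1-w_\vartheta\|_Y\le\varepsilon/\mu$. If $Y=H^r$ and $q<r$, Lemma~\ref{lem:BU} applies to $Lu_\vartheta/(2\mu)$ and gives $\varepsilon\ge c(2q,r,\Omega)\mu$. This bound is independent of $\mathcal N$, which proves (b).

\medskip\noindent
\emph{(c)} The construction leading to \eqref{eq:collision} applies for every $q$ and $Y$. Now $Y$ embeds in $C(\overline\Omega)$, so \eqref{eq:collision} holds everywhere for the continuous representatives. Fix $x_0\in\Omega$. The Borsuk--Ulam theorem gives $\vartheta$ with $u_\vartheta(x_0)=0$. Then $w_\vartheta(x_0)=0$, so $1\le C\varepsilon/\mu$. This is the lower bound.

For the upper bound, let $\Pi$ be the orthogonal projection in $L^2(U)$ onto piecewise polynomials of degree less than $k$, on the finest uniform grid for which this space has dimension at most $q/2$. Take $\Pi=0$ if there is no such grid. Put $f=a_1|_U$ and $g=a_1(\cdot+y_*)|_U$. For $a\in K_*$, the standard estimate for piecewise polynomial approximation gives
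$$
|\langle f,g\rangle-\langle\Pi f,\Pi g\rangle|
=|\langle f-\Pi f,g-\Pi g\rangle|\le Cq^{-2k/d}.
$$
The number $\langle\Pi f,\Pi g\rangle$ is a polynomial in at most $q$ bounded linear functionals of $a\in L^2$. Smooth the weights of these functionals, and then approximate the integrands and the polynomial by networks. This shows that $a\mapsto\langle\Pi f,\Pi g\rangle\be_1$ is a $C^r$ limit, uniformly on $K_*$, of operators
$$
a\longmapsto Q\Bigl(\frac1{|\Omega|}\int_\Omega R(a(y),y)\,dy,\ \cdot\Bigr),
$$
where $Q$ and $R$ are networks and $R$ takes values in $\R^q$. The proof of~\cite[Theorem~3.1]{AR} shows that every such operator is a $C^r$ limit, uniformly on compact sets bounded in $L^\infty$, of members of $\mathfrak N_q$ whose only branch uses the averaging atom. This proves (c).
\end{proof}

\begin{remark}[The atom has to be changed]
Part (a) fails for the averaging atom, for every $q$ and even for $r=0$. With that atom, $u_\vartheta=\overline{\gamma_S}\,c_\vartheta$ on $\Omega\setminus U$, where $c_\vartheta\in\C^q$ is continuous and odd. Some $c_\vartheta$ vanishes, and then $w_\vartheta=0$ on $\Omega\setminus U$. The $L^2$ error is therefore at least $cq^{-2k/d}$. By contrast, $e_q(H^r)=0$ for $q=\max\{1,r\}$ when $r\le d/2<s$.
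\end{remark}

\begin{remark}[Finitely many Fourier modes]
If the kernel may be trained, Lemma~\ref{lem:atom} is not needed. In Lemma~\ref{lem:realize}, replace $\kappa_\lambda$ by a trigonometric polynomial, with a fixed period larger than $2\operatorname{diam}\Omega$, that is close to it in $C^s$ on $\overline\Omega-\overline\Omega$. Take $\mathcal K$ to be convolution with this kernel, and choose $\alpha$ accordingly. The proof of (b) applies to every real width $m<2r$, odd or even. Hence, for $1\le r\le d/2<s$, zero-padded Fourier neural operators with one Fourier layer, an unrestricted finite number of modes and pointwise networks as above are universal from $H^s$ to $H^r$ exactly when that layer has at least $2r$ real channels.
\end{remark}

\end{document}
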